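\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{MP Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Backward Error Asymptotics of Mixed Precision Block Householder QR on Tall Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The errors observed in mixed precision Householder QR are far below their worst-case bounds. We determine the backward error to leading order for a rounded $m$-by-$n$ Gaussian matrix with $m\ge 3n$. The arithmetic is deterministic round to nearest, and no statistical assumption is made about rounding errors. With low precision unit round-off $u$, $N=n/r$ panels of width $r$, and the orthogonal factor kept in Householder form, the relative error is $(0.3007\ldots+o(1))\,u\sqrt{N(1-n/(3m))}$ with high probability. We require that $1/N$, $N/m$ and $mNu^2$, and also $n^{5/2}u^2$ when $r=1$, are small compared with a fixed negative power of $\log(1/u)$. We also require a sufficiently accurate high precision, and no underflow or overflow. These conditions allow $nu\to\infty$ when the panels are wide.
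\end{abstract}

\section{Introduction}\label{sec:intro}
Current accelerators multiply low precision matrices quickly and accumulate the products in a higher precision. Block Householder (HH) QR suits this hardware. A panel of $r$ columns is factored in high precision, and the remaining columns are updated by matrix products and stored in low precision. Each entry is therefore rounded up to $N=n/r$ times. Narrow panels move more of the work to the fast hardware, at the price of more roundings.

Yang, Fox, and Sanders \cite{YFS} analyzed this algorithm, {\tt mpBQR3}, and its unblocked counterpart, {\tt mpHQR2}. The low precision terms in their columnwise bounds are of order $Nu$ and $nu$. The errors that they measured on random matrices were orders of magnitude below their bounds, and they left the actual trade-off between speed and accuracy as an open question. We determine the accuracy side of that trade-off for Gaussian matrices, the first of their test ensembles.

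Let $\bb A$ be an $m$-by-$n$ standard Gaussian matrix rounded to $t$ bits, and let $u=2^{-t}$. Let $\hat{\bb R}$ be the computed triangular factor and $\bb Q$ the orthogonal matrix defined by the stored HH vectors. Theorem~\ref{thm:main} shows that, with probability tending to one,
\begin{equation}\label{eqn:intro}
\frac{\|\bb Q\hat{\bb R}-\bb A\|_F}{\|\bb A\|_F}
=(1+o(1))\,u\,\sqrt{\frac{c_*}{2}\,\frac nr\Big(1-\frac{n}{3m}\Big)},
\qquad c_*=0.18095\ldots .
\end{equation}
The hypotheses are that $m\ge3n$, that $1/N$, $N/m$ and $mNu^2$ are $o(t^{-24})$, and that the same is true of $n^{5/2}u^2$ if $r=1$. The high precision unit round-off must be at most $u/(m^{3/2}+mr^2)$, and the exponent range is unbounded. The theorem covers {\tt mpBQR3} and, with $r=1$, {\tt mpHQR2}. It does not cover the explicit formation of $\bb Q$.

The square root in \eqref{eqn:intro} is what Wilkinson's rule of thumb predicts \cite[\S2.8]{Higham}. The usual justifications assume a probabilistic model for the rounding errors, either for arbitrary data \cite{HM1} or for random data \cite{FC,HM2}. For HH QR in uniform precision, Connolly and Higham \cite{CH} replace $mnu$ by $\sqrt{mn}\,u$, assuming mean independent errors of mean zero and one further bound. Stochastic rounding satisfies their model \cite{CHM}, but round to nearest need not. Results without a model are known for a single rounding \cite{CDRS} and for prescribed generic linear maps on a lattice \cite{Gui,Vla}. The latter correspond to fixed dimensions and a precision that tends to infinity. In our problem the dimensions grow like a power of $1/u$, and each transformation is itself built from rounded data.

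The proof uses one independence that survives rounding. Given the earlier panels, a pivot column and a column to its right have been computed separately. We show that their inner product has a smooth distribution at fine scales, whatever small errors each of them contains. This makes the next rounding nearly unbiased. The idea that inner products of independent imperfect sources are well distributed is due to Chor and Goldreich \cite{CG}. Our Lemma~\ref{lem:two} is related to the double large sieve \cite{BI} and to the smoothness estimates of Rao and Yehudayoff \cite{RY}.

Section~\ref{sec:background} develops the probabilistic tools and section~\ref{sec:algo} presents the algorithms. Section~\ref{sec:analysis} proves \eqref{eqn:intro}. Section~\ref{sec:compare} draws the consequences for the panel width and for tall-and-skinny QR.

\section{Background: Cancellation of rounding errors}\label{sec:background}
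We write $\bb x[i]$ for a component of a vector and $\|\cdot\|$ for the 2-norm. Hats denote computed quantities. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. Scalar functions act on vectors componentwise.

Throughout, $m\le u^{-2}=4^t$. A quantity is \emph{negligible} if it is at most $Ce^{-ct^2}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. An intersection of $u^{-O(1)}$ such events holds w.o.p. By Markov's inequality, a nonnegative random variable with negligible mean is negligible w.o.p. This applies in particular to conditional probabilities.

Besides Hoeffding's inequality, we use three standard facts.
\begin{itemize}
\item The singular values of a $d$-by-$k$ standard Gaussian matrix, $d\ge k$, lie within $\sqrt k+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}. By Jensen's inequality and Gaussian concentration, the upper bound persists when a fixed set of entries is set to zero.
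\item A finite positive measure $\mu$ on $\R$ with Fourier transform $\varphi_\mu(\xi)=\int e^{\ii\xi x}d\mu(x)$ satisfies Esseen's inequality, $\mu([-x,x])\le Cx\int_{|\xi|\le1/x}|\varphi_\mu(\xi)|\,d\xi$ \cite{Esseen}.
\item Consider a martingale that starts at zero and has increments bounded by $b$. The probability that its modulus reaches $x$ while the sum of its conditional variances is at most $v$ does not exceed $2\exp(-x^2/(2v+2bx))$. This is Freedman's inequality \cite{Freedman}.
\end{itemize}

\subsection{Basic properties of round to nearest}
Let $\F$ be the binary floating point numbers with $t$ significand bits and unbounded exponent. Let $\fl$ round to the nearest element of $\F$, with any fixed rule for ties. The function $\fl$ is nondecreasing. The rounding error and the local spacing of $\F$ are
\[
\psi(x)=\fl(x)-x,\qquad q(x)=2u\cdot2^{\lfloor\log_2|x|\rfloor},\qquad q(0)=0,
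\]
and $|\psi(x)|\le q(x)/2\le u|x|$. The function $\psi^2$ is the squared distance to $\F$, so it is locally Lipschitz. Its average between two consecutive floating point numbers is $q^2/12$. Hence, almost everywhere,
\begin{equation}\label{eqn:anti}
\psi=-(\psi^2/2)',\qquad \psi^2-q^2/12=\Psi'\quad\text{with }|\Psi(x)|\le Cu^3|x|^3 .
\end{equation}
For a standard Gaussian variable $\gamma$, the constant in \eqref{eqn:intro} is
\begin{equation}\label{eqn:cstar}
c_*=\frac{\E\,q(\gamma)^2}{12u^2}=\frac13\sum_{j\in\mathbb Z}4^j\,\Pb\big(2^j\le|\gamma|<2^{j+1}\big)=0.18095\ldots .
\end{equation}

\subsection{Rounding errors for exact Gaussian data}
The errors are easy to describe when each component receives an independent Gaussian increment much larger than $u$.

\begin{lemma}\label{lem:rows}
Let $d\le m$. Fix $\bb x\in\R^d$ with $\|\bb x\|_\infty\le2t$, a unit vector $\bm\vartheta$, and $0<|\omega|\le1$. Let $\gam$ be standard Gaussian in $\R^d$, and put $\bb y=\bb x-\omega\gam$ and $\eta=t^3(u/|\omega|+m^{-1/2})$. Then w.o.p.
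\[
|\bm\vartheta^\top\psi(\bb y)|\le C\eta u\sqrt m,\qquad
|\gam^\top\psi(\bb y)|\le C\eta um,\qquad
\Big|\|\psi(\bb y)\|^2-\tfrac1{12}\|q(\bb y)\|^2\Big|\le C\eta u^2m .
\]
\end{lemma}
\begin{proof}
For one component $y=x-\omega\gamma$, Gaussian integration by parts gives
\[
\E F'(y)=-\omega^{-1}\E[\gamma F(y)],\qquad \E[\gamma F'(y)]=-\omega^{-1}\E[(\gamma^2-1)F(y)].
\]
By \eqref{eqn:anti}, the means of $\psi(y)$ and $\gamma\psi(y)$ are $O(t^2u^2/|\omega|)$, and the mean of $\psi(y)^2-q(y)^2/12$ is $O(t^3u^3/|\omega|)$. Truncation to $|\gamma|\le t$ changes these means negligibly. It bounds the three variables by $3tu$, $3t^2u$ and $9t^2u^2$. Now apply Hoeffding's inequality to each sum.
\end{proof}

\subsection{Rounding errors for computed data}
Computed quantities are discrete, and integration by parts is not available for them. The next lemma bounds the mean rounding error by a Fourier transform on a finite band. The one-sided approximation in its proof goes back to Beurling and Selberg; see \cite{Vaaler}.

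\begin{lemma}\label{lem:band}
Let $T$ be a power of two, and let $\psi_T$ equal $\psi$ on $[-T,T]$ and zero elsewhere. For every finite positive measure $\mu$ and all $\Lambda,H>0$,
\[
\Big|\int\psi_T\,d\mu\Big|\le C\mu(\R)\Big(u^2T^2\Lambda+\frac1H\Big)+CuT^2\int_{\Lambda\le|\xi|\le H}|\varphi_\mu(\xi)|\,d\xi .
\]
\end{lemma}
\begin{proof}
Let $k_0$ be the probability density proportional to $(\sin(x/6)/x)^6$, and let
\[
k_1(x)=\Big(\frac{\sin(x/4)}x\Big)^4+\Big(\frac{\cos(x/4)}{x-2\pi}\Big)^4\ge c(1+|x|)^{-4}.
\]
For large $C$, the kernel $k=k_0+Ck_1'$ satisfies $\int_{-\infty}^xk\ge1_{\{x\ge0\}}$. It has integral one and a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Put $k_H(x)=Hk(Hx)$. The function $x+\psi_T(x)$ is nondecreasing, so it is bounded above by its convolution with $k_H$. Thus $\psi_T\le\psi_T*k_H+C/H$.

Take a real Schwartz function $h$ whose Fourier transform equals one on $[-1,1]$, and put $h_\Lambda(x)=\Lambda h(\Lambda x)$. Since $\psi(\pm T)=0$, \eqref{eqn:anti} gives
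\[
\|\psi_T*h_\Lambda*k_H\|_\infty\le C\|\psi_T^2\|_\infty\|h_\Lambda'\|_1\le Cu^2T^2\Lambda .
\]
The Fourier transform of the remainder $\psi_T*k_H-\psi_T*h_\Lambda*k_H$ is supported in $\Lambda\le|\xi|\le H$ and bounded by $C\|\psi_T\|_1\le CuT^2$. Fourier inversion gives the upper bound. The kernel $k(-x)$ gives the lower bound.
\end{proof}

We will apply this to the inner product of two computed vectors. The supremum in the next lemma lets the error in one of them be an arbitrary function of its data.

\begin{lemma}\label{lem:two}
Let $\bm\Phi\in\R^m$ and $\phi\in[-1,1]$ be jointly distributed, with $\|\bm\Phi\|\le R$ whenever $\phi\ne0$. Let $(\bm\Phi',\phi')$ be an independent copy, and put $F(\bb y)=\E[\phi\, e^{\ii\bm\Phi^\top\bb y}]$. For a standard Gaussian vector $\bb g$ and any $\eps>0$,
\[
\E\sup_{\|\bb d\|\le\eps}|F(\bb g+\bb d)|\le e^{R\eps}\sqrt{D},\qquad
D=\E\big[|\phi\phi'|\,e^{-\|\bm\Phi-\bm\Phi'\|^2/2}\big].
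\]
\end{lemma}
\begin{proof}
Let $F_l(\bb y)=\E[\phi\,(\ii\bm\Phi)^{\otimes l}e^{\ii\bm\Phi^\top\bb y}]$. By Taylor expansion and the Cauchy--Schwarz inequality, the supremum is at most $\sum_{l\ge0}\eps^l\|F_l(\bb g)\|_F/l!$. Moreover,
\[
\E\|F_l(\bb g)\|_F^2=\E\big[\phi\phi'(\bm\Phi^\top\bm\Phi')^l e^{-\|\bm\Phi-\bm\Phi'\|^2/2}\big]\le R^{2l}D .
\]
Summing over $l$ proves the claim.
\end{proof}

\section{Algorithms and existing round-off error analyses}\label{sec:algo}
\subsection{The WY representation}
For $\bb v\ne0$, let $\bb P(\bb v)=\bb I-2\bb v\bb v^\top/\|\bb v\|^2$. The $j$th HH vector of $\bb b\in\R^m$ is zero above row $j$, and
\begin{equation}\label{eqn:hh}
\bb v[j]=1,\qquad \bb v[i]=\bb b[i]/\nu\quad(i>j),\qquad \nu=\bb b[j]+\mathrm{sign}(\bb b[j])\,\|\bb b[j:m]\| .
\end{equation}
Here $\mathrm{sign}(0)=1$, and we take $\bb v[i]=0$ for $i>j$ if $\nu=0$. Thus $1\le\|\bb v\|^2\le2$. The HH constant is $\beta=2/\|\bb v\|^2$.

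For $\bb V=[\bb v_1\cdots\bb v_k]$ with nonzero columns, the WY representation \cite{BVL} is
\[
\bb X(\bb V):=\bb P(\bb v_1)\cdots\bb P(\bb v_k)=\bb I-\bb W(\bb V)\bb V^\top .
\]
The columns of $\bb W(\bb V)$ are
\begin{equation}\label{eqn:wrec}
\bb w_j=\beta_j\bb P(\bb v_1)\cdots\bb P(\bb v_{j-1})\bb v_j=\beta_j\Big(\bb v_j-\sum_{i<j}\bb w_i\bb v_i^\top\bb v_j\Big).
\end{equation}
Let $\bb S(\bb V)$ be the upper triangular part of $\bb V^\top\bb V$ with its diagonal halved. Then \eqref{eqn:wrec} says that $\bb W\bb S=\bb V$, as in \cite{Puglisi}.

\begin{lemma}\label{lem:wy}
We have $\bb X\bb V=-\bb W\bb S^\top$. If the singular values of $\bb V,\bb V'\in\R^{m\times k}$ lie between two positive absolute constants, then $\|\bb W(\bb V)\|\le C$, $\|\bb S(\bb V)\|\le C\log(2k)$, and
\[
\|\bb W(\bb V)-\bb W(\bb V')\|_F+\|\bb X(\bb V)-\bb X(\bb V')\|_F\le C\|\bb V-\bb V'\|_F .
\]
\end{lemma}
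\begin{proof}
Since $\bb S+\bb S^\top=\bb V^\top\bb V$, we get $\bb X\bb V=\bb W\bb S-\bb W(\bb S+\bb S^\top)$ and $\|\bb S^{-1}\|\le2/\sigma_{\min}(\bb V)^2$. Recursive bisection writes the strictly upper triangular part of a matrix as a sum of $\lceil\log_2k\rceil$ matrices of no larger norm, which bounds $\|\bb S\|$. The last estimate follows from $\|\bb S(\bb V)-\bb S(\bb V')\|_F\le C\|\bb V-\bb V'\|_F$ and the bounds on the inverses.
\end{proof}

\subsection{The mixed precision algorithms}
Let $\bb A\in\F^{m\times n}$ and $n=Nr$. Panel $k$ consists of columns $(k-1)r+1,\dots,kr$, and its \emph{pivot rows} have the same indices. For $k=1,\dots,N$, {\tt mpBQR3} \cite{YFS} performs three steps.
\begin{enumerate}
\item Factor panel $k$ by HH QR and evaluate \eqref{eqn:wrec}, both in high precision.
\item Round the results to $\F$. This gives $r$ columns of $\hat{\bb R}\in\F^{m\times n}$ and the matrices $\hat{\bb V}_k,\hat{\bb W}_k\in\F^{m\times r}$.
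\item For each later column $\bb a$, evaluate $\hat{\bb W}_k^\top\bb a$ in high precision and round it to $\hat{\bb z}\in\F^r$. Then evaluate $\bb a-\hat{\bb V}_k\hat{\bb z}$ in high precision and round it to the new column $\bb a^+\in\F^m$.
\end{enumerate}
We index the columns $\hat{\bb v}_j,\hat{\bb w}_j$ and the entries $\hat z_j$ by the column numbers $j$ of $\bb A$.

The algorithm {\tt mpHQR2} \cite{YFS} has $r=1$. It accumulates each inner product in high precision and rounds it to $\F$, and it performs all other operations in low precision. If $\hat s$ is the rounded value of $\hat{\bb v}_j^\top\bb a$, its update is $\hat z_j=\fl(\hat\beta_j\hat s)$ and $\bb a^+=\fl(\bb a-\fl(\hat{\bb v}_j\hat z_j))$. For this algorithm we define $\hat{\bb w}_j=\hat\beta_j\hat{\bb v}_j$.

In both cases the stored vectors define orthogonal matrices
\[
\bb Q_0=\bb I,\qquad \bb Q_k=\bb X(\hat{\bb V}_1)\cdots\bb X(\hat{\bb V}_k),\qquad \bb Q=\bb Q_N .
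\]
By the backward error we mean $\bb Q\hat{\bb R}-\bb A$ for this $\bb Q$.

\begin{assump}\label{mp}
Low precision results are rounded by $\fl$. High precision arithmetic is deterministic, uses a fixed order of summation, and has relative errors at most $u_h\le u/(m^{3/2}+mr^2)$. There is no underflow or overflow.
\end{assump}

\subsection{Worst-case errors in one panel}
Fix a panel with first column $j_0$, and let $\bar{\bb a}_j$ be its column $j$ just before step 1. Let $\bb b_j$ be the partially reduced column from which the algorithm computes the $j$th HH vector. Let $\bb v_j$ and $\nu_j$ be given exactly by \eqref{eqn:hh} for $\bb b_j$, and put $\bb P_j=\bb P(\bb v_j)$. The $\bb v_j$ of panel $k$ form $\bb V_k$, and the columns of $\bb W(\bb V_k)$ are $\bb w_j$.

\begin{lemma}\label{lem:local}
Under MP Setting~\ref{mp}, both algorithms satisfy
\begin{gather}
\|\bb b_j-\bb P_{j-1}\cdots\bb P_{j_0}\bar{\bb a}_j\|+\|\hat{\bb R}[:,j]-\bb P_j\bb b_j\|\le Cu\|\bar{\bb a}_j\|,\label{eqn:L1}\\
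|\hat{\bb v}_j-\bb v_j|\le Cu|\bb v_j|,\qquad \|\hat{\bb w}_j-\bb w_j\|\le Cu,\label{eqn:L2}\\
|\hat z_j-\hat{\bb w}_j^\top\bb a|\le Cu\big(|\hat{\bb w}_j^\top\bb a|+m^{-1/2}\|\bb a\|\big),\label{eqn:L3}\\
\bb a^+=\fl(\bb a-\hat{\bb V}_k\hat{\bb z}+\bb f),\qquad
|\bb f[i]|\le Cu\big(\max_j|\hat{\bb v}_j[i]\hat z_j|+m^{-1/2}|\bb a[i]|\big).\label{eqn:L4}
\end{gather}
Rows above the pivot rows are unchanged. The vectors $\bb b_j,\hat{\bb v}_j,\hat{\bb w}_j$ depend only on the first $j$ columns of $\bb A$, and $\hat z_j$ depends only on these and on $\bb a$.
\end{lemma}
\begin{proof}
We use the standard estimates of \cite[\S3.1, Lemmas 19.1--19.3]{Higham}. In high precision, a HH vector and its constant have componentwise relative error $O(mu_h)$, and applying $r$ reflectors has normwise relative error $O(mru_h)$. One step of \eqref{eqn:wrec} commits an error $O(mru_h)$. It therefore multiplies the current matrix $\bb I-\bb W\bb V^\top$ by $\bb P_j$ and adds $O(mru_h)$, so each $\bb w_j$ has error $O(mr^2u_h)$. The two products in step 3 have errors $O(mu_h\|\bb a\|)$ and $O(ru_h)(|\bb a[i]|+r\max_j|\hat{\bb v}_j[i]\hat z_j|)$ per entry. MP Setting~\ref{mp} absorbs all these terms. Each quantity also undergoes a bounded number of low precision roundings. For {\tt mpHQR2}, the rounding of $\hat{\bb v}_j\hat z_j$ is included in $\bb f$. The last assertions are read off from the algorithms.
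\end{proof}

A worst-case analysis adds the norms of these errors over the panels. We now show that their squared norms add instead.

\section{Mixed precision error analysis for Gaussian matrices}\label{sec:analysis}
Let $\bb G=[\bb g_1\cdots\bb g_n]$ have independent standard Gaussian entries, let $\bb A=\fl(\bb G)$, and let $m\ge3n$. Define
\begin{equation}\label{eqn:rho}
\eps=u\sqrt{mN},\qquad
\rho=\frac1N+\frac Nm+mNu^2+1_{\{r=1\}}\,n^{5/2}u^2,\qquad
\theta=t^4\rho^{1/6}.
\end{equation}
In this section $\theta$ is at most a sufficiently small absolute constant, which forces $t$ to be large. We use the inequalities
\[
\eps\le\rho^{1/2},\qquad u\sqrt m\le\rho,\qquad r/m\le\rho,\qquad 1/m\le\rho^2
\]
without comment. The number $\eps$ will bound the error in a whole column. Since $\eps$ is small, that error is less than a typical entry.

\subsection{Decomposition of the error}\label{sec:decomp}
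\paragraph{Pivot columns.} For column $j$ of panel $k$, put
\[
\gam_j=\bb P_{j-1}\cdots\bb P_{j_0}\bb Q_{k-1}^\top\bb g_j,\qquad \bm\Gamma=[\gam_1\cdots\gam_n].
\]
The orthogonal matrix applied to $\bb g_j$ depends only on earlier columns. Hence $\gam_j$ is standard Gaussian and independent of $\bb g_1,\dots,\bb g_{j-1}$, just as in exact arithmetic \cite{Stewart}. Call column $j$ \emph{regular} if
\[
\|\bb b_j-\gam_j\|\le2\eps,\qquad \|\gam_j\|_\infty\le t,\qquad
\tfrac12\sqrt m\le\|\gam_j[n+1:m]\|\le\|\gam_j\|\le2\sqrt m .
\]
All conditions except the first hold w.o.p. A regular column satisfies
\begin{equation}\label{eqn:nu}
\sqrt m/3\le|\nu_j|\le5\sqrt m,\qquad |\hat{\bb v}_j[i]|\le Ct/\sqrt m\quad(i>j).
\end{equation}
Let $\bm\Gamma_k$ consist of the first $kr$ columns of $\bm\Gamma$, and let $\bm\Gamma_k^-$ be its strictly lower trapezoidal part. Since $\sqrt{2/3}-\sqrt{1/3}>1/5$, w.o.p.
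\begin{equation}\label{eqn:Gamma}
\|\bm\Gamma_k^-\|\le3\sqrt m,\qquad \sigma_{\min}(\bm\Gamma_k[n+1:m,:])\ge\sqrt m/5 .
\end{equation}
Suppose that \eqref{eqn:Gamma} holds and the first $kr$ columns are regular. Then $[\bb b_1\cdots\bb b_{kr}]$ is within $2\eps\sqrt n$ of $\bm\Gamma_k$ in the Frobenius norm. By \eqref{eqn:hh}, \eqref{eqn:L2} and \eqref{eqn:nu},
\begin{equation}\label{eqn:sv}
\text{the singular values of }[\bb V_1\cdots\bb V_k]\text{ and }[\hat{\bb V}_1\cdots\hat{\bb V}_k]\text{ lie in }[c,C].
\end{equation}

\paragraph{A later column.} Fix a column index $s$, write $\bb g=\bb g_s$, and consider the panels $k$ with $kr<s$. Let $\bb a_0=\fl(\bb g)$, and let $\bb a_k$ be this column after update $k$. Its backward error so far is $\bb d_k=\bb Q_k\bb a_k-\bb g$. With $\hat{\bb z}$ and $\bb f$ taken from update $k$, put
\[
\bb y_k=\bb a_{k-1}-\hat{\bb V}_k\hat{\bb z},\qquad
\bm\zeta_k=\bb W(\hat{\bb V}_k)^\top\bb a_{k-1}-\hat{\bb z},\qquad
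\bb a_k-\bb y_k=\bar{\bb e}_k+\bb e_k .
\]
Here $\bar{\bb e}_k$ is supported on the pivot rows and $\bb e_k$ on the rows $i>kr$. Then
\begin{gather}
\bb y_k=\bb Q_k^\top(\bb g+\bb d_{k-1})+\hat{\bb V}_k\bm\zeta_k,\label{eqn:y}\\
\bb d_k=\bb d_0+\sum_{l\le k}\bb Q_l\hat{\bb V}_l\bm\zeta_l+\sum_{l\le k}\bb Q_l\bar{\bb e}_l+\bb M_k,
\qquad \bb M_k:=\sum_{l\le k}\bb Q_l\bb e_l .\label{eqn:decomp}
\end{gather}
The vector $\bb M_k$ is the main term.

Let $\cR_k$ be the event that the first $kr$ columns are regular and that $\|\bb d_l\|,\|\bb M_l\|\le\eps$ for all $l<k$. Let $\cT_k$ be the event that \eqref{eqn:Gamma} holds, that $\|\bb g\|\le2\sqrt m$, and that $|\bb x^\top\bb g|\le t\|\bb x\|$ for every column $\bb x$ of
\[
\bb Q_{k-1},\qquad \bb Q_k,\qquad \bb Q_{k-1}\hat{\bb W}_k,\qquad \bb Q_{k-1}\big(\bb W(\hat{\bb V}_k)-\hat{\bb W}_k\big).
\]
These matrices are independent of $\bb g$, so $\cT_k$ holds w.o.p. Put $\cE_k=\cR_k\cap\cT_k$. None of the lemmas below assumes that $\cR_k$ is likely. That will follow by induction in section~\ref{sec:main}.

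\begin{lemma}\label{lem:small}
On $\cE_k$, for $j$ in panel $k$ and $i>kr$,
\begin{gather*}
|\hat z_j|\le Ct,\qquad |\hat z_j-\hat{\bb w}_j^\top\bb a_{k-1}|\le Ctu,\qquad |\bb f[i]|\le Ct^2u/\sqrt m,\\
\|\bb y_k-\bb Q_k^\top\bb g\|\le2\eps,\qquad \|\bb e_k\|_\infty\le Ctu,\qquad \|\bb e_k\|\le Cu\sqrt m .
\end{gather*}
On $\cE_1\cap\dots\cap\cE_k$, we have $\|\bb d_k-\bb M_k\|\le Ct^2\rho^{1/2}\eps$.
\end{lemma}
\begin{proof}
Since $\bb a_{k-1}=\bb Q_{k-1}^\top(\bb g+\bb d_{k-1})$, we have $\|\bb a_{k-1}\|_\infty\le t+1$ and $|\hat{\bb w}_j^\top\bb a_{k-1}|\le Ct$. The first three bounds follow from \eqref{eqn:L3}, \eqref{eqn:L4} and \eqref{eqn:nu}. Lemma~\ref{lem:wy}, \eqref{eqn:L2} and \eqref{eqn:sv} give $\|\bb W(\hat{\bb V}_k)-\hat{\bb W}_k\|_F\le Cu\sqrt r$. By the definition of $\cT_k$, it follows that $\|\bm\zeta_k\|\le Ctu\sqrt r$. Now \eqref{eqn:y} gives the fourth bound. The identity $\bb a_k-\bb y_k=\psi(\bb y_k+\bb f)+\bb f$ gives the last two, and also $\|\bar{\bb e}_k\|\le Ctu\sqrt r$.

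Later reflectors fix $\bar{\bb e}_l$, so $\bb Q_l\bar{\bb e}_l=\bb Q_k\bar{\bb e}_l$. These vectors are mutually orthogonal, and their sum has norm at most $Ctu\sqrt n$. Next, Lemma~\ref{lem:wy} gives
\[
\bb Q_l\hat{\bb V}_l\bm\zeta_l=-\bb Q_{l-1}\bb W(\hat{\bb V}_l)\,\bb S(\hat{\bb V}_l)^\top\bm\zeta_l .
\]
By \eqref{eqn:wrec}, the matrices $\bb Q_{l-1}\bb W(\hat{\bb V}_l)$ are the column blocks of $\bb W([\hat{\bb V}_1\cdots\hat{\bb V}_k])$, which has norm at most $C$. Thus the first sum in \eqref{eqn:decomp} has norm at most $Ct(\sum_l\|\bm\zeta_l\|^2)^{1/2}\le Ct^2u\sqrt n$. Finally, $u\sqrt n=\eps\sqrt{r/m}$ and $\|\bb d_0\|\le2\eps/\sqrt N$.
\end{proof}

\subsection{The mean error of one update}\label{sec:mean}
Let $p=\min(r,2)$, and let $J$ index the last $p$ columns of panel $k$. Write $\E_k$ and $\Pb_k$ for expectation and probability conditional on $\bb g$ and $\bb g_1,\dots,\bb g_{kr-p}$. Let $\chi$ be the indicator that the columns in $J$ are regular. Then $\cR_k=\cR_k'\cap\{\chi=1\}$, where $\cR_k'$ comprises the other conditions and is determined by the conditioning.

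\begin{lemma}\label{lem:fourier}
Let $u\le\tau\le1$. Let $\bm\alpha\in\R^J$ and $\phi\in[-1,1]$ be functions of $\bb g_1,\dots,\bb g_{kr}$, with $\phi=0$ unless $\chi=1$ and $\tau\le\|\bm\alpha\|\le2\tau$. Put $\bm\Phi=\sum_{j\in J}\bm\alpha[j]\hat{\bb w}_j$. Then
\[
1_{\cR_k'}\int_{t\le\tau|\xi|\le t^2/u}\big|\E_k\big[\phi\,e^{\ii\xi\bm\Phi^\top\bb a_{k-1}}\big]\big|\,d\xi
\]
is negligible w.o.p.
\end{lemma}
\begin{proof}
Condition on $\bb g_1,\dots,\bb g_{kr-p}$. This fixes $\bb Q_{k-1}$ and $\bb U=\bb P_{j_0}\cdots\bb P_{kr-p}$. Let $\bb V_J=[\bb v_j]_{j\in J}$. When $\phi\ne0$, \eqref{eqn:wrec} and \eqref{eqn:L2} give $\|\bm\Phi\|\le C\tau$ and
\[
\|\bb U^\top\bm\Phi-\bb V_J\bb x\|\le Cu\tau,\qquad \bb x=\bb S(\bb V_J)^{-1}\bm\alpha .
\]
Here $\|\bb x\|\ge\tau/4$, because $\|\bb S(\bb V_J)\|\le\|\bb V_J\|_F^2\le4$. Below row $n$, the vector $\bb V_J\bb x$ equals $\sum_{j\in J}\bb b_j\bb x[j]/\nu_j$.

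Take an independent copy of the columns in $J$, and mark its quantities with primes. Except with probability $2e^{-cm}$, the last $m-n$ rows of $[\gam_j\ \gam_j']_{j\in J}$ have smallest singular value at least $\sqrt m/2$. If also $\phi\phi'\ne0$, then regularity and \eqref{eqn:nu} give
\[
\|\bm\Phi-\bm\Phi'\|\ge\Big(\frac{\sqrt m}2-4\eps\Big)\frac{\tau}{20\sqrt m}-Cu\tau\ge c\tau .
\]

On $\cR_k'$ we have $\bb a_{k-1}=\bb Q_{k-1}^\top(\bb g+\bb d_{k-1})$, where $\|\bb d_{k-1}\|\le\eps$ and $\bb d_{k-1}$ does not depend on the columns in $J$. Apply Lemma~\ref{lem:two} to $\xi\bb Q_{k-1}\bm\Phi$. With $\lambda=\tau|\xi|$, it bounds the mean of $1_{\cR_k'}$ times the integrand by
\[
Ce^{C\lambda\eps}\big(e^{-c\lambda^2}+e^{-cm}\big).
\]
In the range of integration, $\lambda\ge t$ and $\lambda\eps\le t^2\sqrt{mN}\le t^2\rho^{1/2}m$. So this bound is negligible. The range has length at most $2t^2/u^2$, and Fubini's theorem and Markov's inequality finish the proof.
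\end{proof}

The error $\bb e_k$ has norm of order $\eps/\sqrt N$. Its conditional mean is much less than $\eps/N$.

\begin{lemma}\label{lem:mean}
W.o.p., $\big\|\E_k[1_{\cE_k}\bb Q_k\bb e_k]\big\|\le Ct^5\rho^{1/3}\eps/N$.
\end{lemma}
\begin{proof}
We may assume $\cR_k'$, since otherwise the expectation is zero. All row indices below satisfy $i>kr$.

\emph{Reduction to one row.} Let $\bm\alpha_i=(\hat{\bb v}_j[i])_{j\in J}$ and $\bb h_i=\bb W(\hat{\bb V}_J)\bm\alpha_i$. When $\chi=1$, both have norm at most $\varkappa=Ct/\sqrt m$. The matrix $\bb Q_k$ is $\bb X(\hat{\bb V}_J)$ multiplied on the left by an orthogonal matrix that is fixed under $\E_k$. Also,
\[
\bb X(\hat{\bb V}_J)\bb e_k=\bb e_k-\sum_i\bb h_i\,\bb e_k[i].
\]
Let $B_i$ be the supremum of $|\E_k[1_{\cT_k}\phi\,\bb e_k[i]]|$ over the weights
\[
\phi=\chi\,(1+\bm\vartheta^\top\bb h_i/\varkappa)\in[0,2],\qquad\|\bm\vartheta\|\le1 .
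\]
Subtracting the case $\bm\vartheta=0$ shows that $\|\E_k[1_{\cE_k}\bb h_i\bb e_k[i]]\|\le2\varkappa B_i$. Consequently,
\begin{equation}\label{eqn:Bsum}
\big\|\E_k[1_{\cE_k}\bb Q_k\bb e_k]\big\|\le\Big(\sum_iB_i^2\Big)^{1/2}+2\varkappa\sum_iB_i\le Ct\Big(\sum_iB_i^2\Big)^{1/2}.
\end{equation}

\emph{The mean in one row.} Put
\[
y_i^\circ=\Big(\bb a_{k-1}[i]-\sum_{j=j_0}^{kr-p}\hat{\bb v}_j[i]\hat z_j\Big)-\sum_{j\in J}\bm\alpha_i[j]\,\hat{\bb w}_j^\top\bb a_{k-1}.
\]
The term in parentheses is fixed under $\E_k$. On $\cE_k$, Lemma~\ref{lem:small} shows that $\bb y_k[i]$ and $\bb y_k[i]+\bb f[i]$ are within $\delta=Ct^2u/\sqrt m$ of $y_i^\circ$. Let $T$ be the power of two in $[2t,4t)$. Monotonicity of $\fl$ gives, on $\cE_k$,
\[
\psi_T(y_i^\circ-\delta)-2\delta\le\bb e_k[i]\le\psi_T(y_i^\circ+\delta)+2\delta .
\]
W.o.p.\ $\Pb_k(\cT_k^c)$ is negligible, so it remains to bound $|\E_k[\phi\,\psi_T(y_i^\circ\pm\delta)]|$.

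Split this expectation into the event $\|\bm\alpha_i\|<u$ and the events $\tau\le\|\bm\alpha_i\|<2\tau$, for $\tau=u,2u,4u,\ldots\le\varkappa$. The trivial bound $|\psi_T|\le uT$ holds on each. On the event indexed by $\tau$ we also apply Lemma~\ref{lem:band}, with $\Lambda=t/\tau$ and $H=\sqrt m/u$, to the law of $y_i^\circ\pm\delta$ weighted by $\phi$. Note that $\tau H\le t^2/u$. Every $\phi$ is a combination, with coefficients in $[-1,1]$, of $\chi$ and the $m$ components of $\chi\bb h_i/\varkappa$. By Lemma~\ref{lem:fourier}, the Fourier integrals are therefore negligible w.o.p., simultaneously for all $i$, $\tau$ and $\bm\vartheta$. Using the better bound on each event gives
\begin{equation}\label{eqn:Bi}
B_i\le C\delta+Ctu\,\E_k\big[\chi\min(1,\,t^2u/\|\bm\alpha_i\|)\big].
\end{equation}

\emph{Rows that receive a small update.} Let $X_i=\|(\gam_j[i])_{j\in J}\|$, which under $\Pb_k$ is the norm of a standard Gaussian vector in $\R^p$. Let $\Delta_i=\|(\bb b_j[i]-\gam_j[i])_{j\in J}\|$ and $\kappa_i^2=\E_k[\chi\Delta_i^2]$. Then $\sum_i\kappa_i^2\le8\eps^2$, and
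\[
\Pb_k(\chi=1,\ X_i\le2\Delta_i)\le\inf_{w>0}\big(w^p+4\kappa_i^2/w^2\big)\le5\kappa_i^{2p/(p+2)} .
\]
If $\chi=1$ and $X_i>2\Delta_i$, then $\|\bm\alpha_i\|\ge cX_i/\sqrt m$. Moreover, $\E_k\min(1,x/X_i)\le Ctx$ for $x\ge u$. Hence \eqref{eqn:Bi} yields
\[
B_i\le Ct^4u\big(m^{-1/2}+u\sqrt m+\kappa_i^{2p/(p+2)}\big).
\]
By concavity, $\sum_i\kappa_i^{4p/(p+2)}\le Cm(Nu^2)^{2p/(p+2)}$. Since $u\sqrt m=\sqrt N\,\eps/N$, the right side of \eqref{eqn:Bsum} is at most
\[
Ct^5\frac\eps N\Big(\sqrt{N/m}+\eps+\sqrt N\,(Nu^2)^{p/(p+2)}\Big).
\]
The last term in parentheses is $Nu\le\eps$ if $p=2$, and $(n^{5/2}u^2)^{1/3}$ if $p=1$.
\end{proof}

\subsection{The size and direction of the error}
The next estimates need only a small relative error, so we can compare directly with exact Gaussian data.

\begin{lemma}\label{lem:size}
W.o.p., $\Pb_k\big(\cE_k\cap\{|\hat z_{kr}|<\rho^{1/2}\}\big)\le Ct\rho^{1/2}$. On $\cE_k\cap\{|\hat z_{kr}|\ge\rho^{1/2}\}$, outside an event of negligible probability,
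\[
\big|\|\bb e_k\|^2-c_*u^2(m-kr)\big|\le Ct^3\rho^{1/6}\frac{\eps^2}N,\qquad
|\bb M_{k-1}^\top\bb Q_k\bb e_k|\le Ct^3\rho^{1/6}\frac{\eps^2}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
Write $j=kr$. On the first event, $|\hat{\bb w}_j^\top\bb a_{k-1}|\le2\rho^{1/2}$ by Lemma~\ref{lem:small}. Apply Esseen's inequality to the conditional law of $\hat{\bb w}_j^\top\bb a_{k-1}$ weighted by $\chi$. Frequencies $|\xi|\le t$ contribute $Ct\rho^{1/2}$. The rest are negligible by Lemma~\ref{lem:fourier} with $\bm\Phi=\hat{\bb w}_j$ and $\tau=1$.

Now consider the second event. In this proof a subscript $>$ restricts a vector to the rows below $j$. Put
\[
\bb x=\Big(\bb a_{k-1}-\sum_{l=j_0}^{j-1}\hat{\bb v}_l\hat z_l\Big)_>,\qquad
\bb m=\bb P(\hat{\bb v}_{j-1})\cdots\bb P(\hat{\bb v}_1)\bb M_{k-1},\qquad
\gam=(\gam_j)_>,\qquad \bb e=(\bb e_k)_> .
\]
The vectors $\bb x$ and $\bb m$ depend only on $\bb g,\bb g_1,\dots,\bb g_{j-1}$, so they are independent of $\gam$. On $\cE_k$ we have $\|\bb x\|_\infty\le t+2$.

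Let $\omega$ be the point of $u^2\mathbb Z$ nearest to $\hat z_j/\nu_j$. Then $u\rho^{-1/2}/10\le|\omega|\le1$. Although $\omega$ depends on $\gam$, it has at most $2u^{-2}$ possible values. By a union bound we may use Lemma~\ref{lem:rows}, with $\eta\le Ct^3\rho^{1/2}$, for
\[
\bb y^*=\bb x-\omega\gam\qquad\text{and}\qquad \bb y^\pm=\bb y^*\pm\rho^{1/3}u\,\bb 1,
\]
where $\bb 1$ is the vector of ones. We take $\bm\vartheta$ parallel to $\bb 1$ or to $\bb m_>$. Put $\bb e^*=\psi(\bb y^*)$.

\emph{Comparison of $\bb e$ and $\bb e^*$.} Regularity and \eqref{eqn:L2} give
\begin{equation}\label{eqn:vg}
\|(\hat{\bb v}_j)_>-\gam/\nu_j\|\le Cu\sqrt N .
\end{equation}
Hence $\bm\delta=(\bb y_k+\bb f)_>-\bb y^*$ has norm at most $Ct^2u\sqrt N$. We have
\[
\bb e-\bb e^*=\fl(\bb y^*+\bm\delta)-\fl(\bb y^*)-\bm\delta+\bb f_>,\qquad \|\bb e-\bb e^*\|_\infty\le Ctu .
\]
At most $Ct^4\rho^{1/3}m$ rows have $|\bm\delta[i]|>\rho^{1/3}u$. By monotonicity, the sum of $|\fl(\bb y^*+\bm\delta)-\fl(\bb y^*)|$ over the other rows is at most
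\[
\bb 1^\top\big(\fl(\bb y^+)-\fl(\bb y^-)\big)\le2\rho^{1/3}um+\bb 1^\top\psi(\bb y^+)-\bb 1^\top\psi(\bb y^-)\le Ct^3\rho^{1/3}um .
\]
The sums of $|\bm\delta|$ and $|\bb f|$ over those rows obey the same bound. So $\|\bb e-\bb e^*\|_1\le Ct^5\rho^{1/3}um$, and
\begin{equation}\label{eqn:estar}
\|\bb e-\bb e^*\|\le Ct^3\rho^{1/6}u\sqrt m .
\end{equation}

\emph{Size.} The vector $\tilde{\bb g}=(\bb Q_k^\top\bb g)_>$ is standard Gaussian, and $\|\bb y^*-\tilde{\bb g}\|\le4\eps$ by Lemma~\ref{lem:small}. Since $q$ is nondecreasing in $|x|$,
\[
\sum_iq\big(\max(|\tilde{\bb g}[i]|-4\eps,0)\big)^2\le\|q(\bb y^*)\|^2\le\sum_iq\big(|\tilde{\bb g}[i]|+4\eps\big)^2 .
\]
Translating the Gaussian density in \eqref{eqn:cstar} shows that each summand has mean $12c_*u^2+O(\eps u^2)$. Truncation at $t$ and Hoeffding's inequality show that both sums are within $Ct^3u^2\sqrt m$ of their means w.o.p. By Lemma~\ref{lem:rows},
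\[
\|\bb e^*\|^2=c_*u^2(m-kr)+O(t^3\rho^{1/2}u^2m).
\]
Together with \eqref{eqn:estar} and $u^2m=\eps^2/N$, this proves the first estimate.

\emph{Direction.} Since $\|\bb m\|\le\eps$ and $\|\hat{\bb v}_j\|\ge1$,
\[
|\bb M_{k-1}^\top\bb Q_k\bb e_k|=|\bb m^\top\bb P(\hat{\bb v}_j)\bb e_k|\le|\bb m_>^\top\bb e|+2\eps\,|(\hat{\bb v}_j)_>^\top\bb e| .
\]
With $\bb e^*$ in place of $\bb e$, the right side is at most $Ct^3\rho^{1/2}\eps u\sqrt m$, by Lemma~\ref{lem:rows} and \eqref{eqn:vg}. Now use \eqref{eqn:estar}.
\end{proof}

\subsection{Accumulation over all panels}\label{sec:main}
The preceding lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n=Nr$ and $m\ge3n$, and let $\bb A=\fl(\bb G)$, where $\bb G\in\R^{m\times n}$ is standard Gaussian. Under MP Setting~\ref{mp}, factor $\bb A$ by {\tt mpBQR3} with panel width $r$, or by {\tt mpHQR2} with $r=1$. Suppose that
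\[
\theta=t^4\Big(\frac1N+\frac Nm+mNu^2+1_{\{r=1\}}\,n^{5/2}u^2\Big)^{1/6}\le c .
\]
Then, with probability at least $1-Ce^{-ct^2}$,
\[
\frac{\|\bb Q\hat{\bb R}-\bb A\|_F}{\|\bb A\|_F}=(1+O(\theta))\,u\,\sqrt{\frac{c_*N}{2}\Big(1-\frac n{3m}\Big)},
\]
where $\bb Q$ is the product of the reflectors defined by the stored HH vectors and $c_*$ is given by \eqref{eqn:cstar}.
\end{theorem}
\begin{proof}
\emph{Concentration.} Fix a column $s$ as in section~\ref{sec:decomp}. For $kr<s$, define
\begin{align*}
Y_k&=1_{\cE_k}\big(\|\bb M_k\|^2-\|\bb M_{k-1}\|^2-c_*u^2(m-kr)\big)\\
&=1_{\cE_k}\big(2\bb M_{k-1}^\top\bb Q_k\bb e_k+\|\bb e_k\|^2-c_*u^2(m-kr)\big).
\end{align*}
This is a function of $\bb g,\bb g_1,\dots,\bb g_{kr}$, so the variables $Y_k-\E_kY_k$ are martingale differences. Lemma~\ref{lem:small} gives $|Y_k|\le C\eps^2/\sqrt N$. The vector $\bb M_{k-1}$ is fixed under $\E_k$, and the exceptional event in Lemma~\ref{lem:size} has negligible conditional probability w.o.p. Thus Lemmas~\ref{lem:mean} and~\ref{lem:size} give, w.o.p.\ for all $k$,
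\begin{align*}
|\E_kY_k|&\le C\big(t^5\rho^{1/3}+t^3\rho^{1/6}+t\rho^{1/2}\big)\eps^2/N\le C\theta\eps^2/N,\\
\E_kY_k^2&\le C\big(t^6\rho^{1/3}+t\rho^{1/2}\big)\eps^4/N\le C(\theta/t)^2\eps^4/N .
\end{align*}
Apply Freedman's inequality with $x=\theta\eps^2$, $v=C(\theta/t)^2\eps^4$ and $b=C\rho^{1/2}\eps^2$. It shows that w.o.p.
\begin{equation}\label{eqn:Ysum}
\Big|\sum_{l\le k}Y_l\Big|\le C\theta\eps^2\qquad\text{for every column $s$ and every $k$ with $kr<s$.}
\end{equation}

\emph{Removal of the indicators.} Work on the intersection of \eqref{eqn:Ysum}, all events $\cT_k$, \eqref{eqn:Gamma} for every $k$, and the conditions on the $\gam_j$ alone in the definition of regularity. This intersection holds w.o.p. We show by induction on $k$ that the first $kr$ columns are regular and that $\|\bb d_k\|,\|\bb M_k\|\le\eps$ for every $s>kr$.

For $k=0$ we have $\|\bb d_0\|\le2u\sqrt m\le\eps$. Assume the claim up to $k-1$. For $j$ in panel $k$, \eqref{eqn:L1} gives $\|\bb b_j-\gam_j\|\le\eps+Cu\sqrt m\le2\eps$, so column $j$ is regular. Hence $\cE_1,\dots,\cE_k$ hold for every $s>kr$, and the sum in \eqref{eqn:Ysum} telescopes. Together with Lemma~\ref{lem:small}, this shows that both $\|\bb M_k\|^2$ and $\|\bb d_k\|^2$ equal
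\begin{equation}\label{eqn:col}
c_*u^2\sum_{l=1}^k(m-lr)+O(\theta\eps^2).
\end{equation}
The implied constant does not depend on $k$. So both are at most $(c_*+C\theta)\eps^2\le\eps^2$, which completes the induction.

\emph{Summation over the columns.} Let $\bb G_k$ and $\hat{\bb R}_k$ be panel $k$ of $\bb G$ and $\hat{\bb R}$. Let $\bb D_k$ collect the errors $\bb d_{k-1}$ of its columns. The panel that is factored is $\bar{\bb A}_k=\bb Q_{k-1}^\top(\bb G_k+\bb D_k)$. Later reflectors fix $\hat{\bb R}_k$, so
\[
\bb Q\hat{\bb R}_k-\bb G_k=\bb D_k+\bb Q_{k-1}\big(\bb X(\hat{\bb V}_k)\hat{\bb R}_k-\bar{\bb A}_k\big).
\]
By \eqref{eqn:L1}, $\|\bb X(\bb V_k)\hat{\bb R}_k-\bar{\bb A}_k\|_F\le Cu\sqrt{mr}$. W.o.p.\ $\|\bb G\|\le2\sqrt m$, and then $\|\hat{\bb R}_k\|\le C\sqrt m$. By Lemma~\ref{lem:wy} and \eqref{eqn:sv}, replacing $\bb V_k$ by $\hat{\bb V}_k$ adds at most $Cu\sqrt{mr}$. Since also $\|\bb A-\bb G\|_F\le2u\sqrt{mn}$,
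\[
\|\bb Q\hat{\bb R}-\bb A\|_F=\Big(\sum_{k=1}^N\|\bb D_k\|_F^2\Big)^{1/2}+O(u\sqrt{mn}).
\]
By \eqref{eqn:col}, the sum equals
\[
c_*u^2r\sum_{l=1}^{N-1}(N-l)(m-lr)+O(\theta n\eps^2)
=c_*u^2mn\,\frac{N-1}2\Big(1-\frac{n+r}{3m}\Big)+O(\theta u^2mnN).
\]
Finally, $\|\bb A\|_F=(1+O(\theta))\sqrt{mn}$ w.o.p., and $N^{-1/2}$ and $r/m$ are at most $\theta$.
\end{proof}

\section{Comparison of the algorithms}\label{sec:compare}
\subsection{Partitioned columns}
In the range of Theorem~\ref{thm:main}, the backward error of {\tt mpBQR3} is proportional to $r^{-1/2}$, whereas the low precision term in the bound of \cite{YFS} is proportional to $r^{-1}$. The panel factorizations account for a fraction of order $1/N$ of the operations. Halving $r$ therefore halves this fraction and multiplies the error by $\sqrt2$. A relative error $\delta$ requires $r\sim c_*nu^2(1-n/(3m))/(2\delta^2)$, provided that this width satisfies the hypotheses.

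The proof also locates the error. Its leading term comes entirely from storing the updated columns in low precision. By Lemma~\ref{lem:small}, the roundings of $\hat{\bb V}_k$, $\hat{\bb W}_k$ and $\hat{\bb z}$ contribute only lower order terms.

The hypotheses do not force $nu<1$. For example, let $m=3n$, $n\sim u^{-a}$ and $r\sim n^b$, with fixed $0<b<1$ and $0<a<2/(2-b)$. Then $\theta\to0$ as $u\to0$. With sufficiently wide panels and a high precision that meets MP Setting~\ref{mp}, every exponent $a<2$ is admissible.

\subsection{Partitioned rows}
The tall-and-skinny algorithm {\tt mpTSQR2} \cite{YFS} splits $\bb A$ into $2^L$ blocks of $h$ rows and factors each by {\tt mpHQR2}. It then stacks the triangular factors in pairs and factors them by {\tt mpHQR2}, through $L$ levels. The low precision term of its worst-case bound is $L+1$ times that of {\tt mpHQR2}. For sufficiently tall Gaussian blocks, this factor does not appear in the backward error.

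\begin{corollary}
Fix $L$, and let $\bb A$ be a rounded standard Gaussian matrix with $2^Lh$ rows and $n$ columns. Suppose that the hypotheses of Theorem~\ref{thm:main} hold with $m=h$ and $r=1$. Let $\bb Q$ be the product of the reflectors defined by all HH vectors stored by {\tt mpTSQR2}. Then w.o.p.
\[
\frac{\|\bb Q\hat{\bb R}-\bb A\|_F}{\|\bb A\|_F}=\big(1+O(\theta+tn/\sqrt h)\big)\,u\sqrt{c_*n/2},
\]
where the constants now depend on $L$.
\end{corollary}
\begin{proof}
The residual is the sum of the stacked block residuals and isometric images of the residuals of the merges. Theorem~\ref{thm:main} gives the main term for the former. Its proof also shows that each column of a block's triangular factor has norm $O(\sqrt h)$, and that the entries above the diagonal are at most $t+1$ in modulus.

Consider a merge whose input columns have norm $O(\sqrt h)$ and off-diagonal part of norm $O(t\sqrt n)$. Its $j$th HH vector is supported on rows $j$ and $n+1,\dots,n+j$, since zeros are preserved exactly. Thus the first $s-1$ reflectors do not involve the two diagonal entries of column $s$. By Lemma~\ref{lem:local} and $nu\le\eps$, they commit a total error $O(nu\cdot t\sqrt n)$ in that column. Step $s$ commits an error $O(u\sqrt h)$. The output columns satisfy the same two bounds as the input, with larger constants. All merges together therefore contribute $O(tn^{3/2}u+u\sqrt h)$ per column. Relative to $u\sqrt{hn}$, this is $O(tn/\sqrt h+\theta)$.
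\end{proof}

\section{Conclusion}
For tall Gaussian matrices in the stated range, the backward error of mixed precision HH QR under round to nearest grows as the square root of the number of panels. Its constant is the one that independent uniform rounding errors would produce. The only randomness used is that of the input.

Several restrictions remain. The theorem is asymptotic, and its unoptimized constants and powers of $t$ do not certify any particular fp16 computation. MP Setting~\ref{mp} makes even the worst-case accumulation errors insignificant, which for large matrices asks for more than fp32. The explicit formation of $\bb Q$ applies the reflectors in reverse order, and the independence used in Lemma~\ref{lem:fourier} is then lost. Finally, \eqref{eqn:intro} suggests that the factorization stays stable until $N$ is of order $u^{-2}$, but we have proved it only when $mNu^2$ is small. Going further requires control of individual entries after the error in a column has grown larger than one entry.

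\end{document}
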